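# Near-Tight Bounds for Compressing Dose Influence Matrices under Tunable Penalty Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Radiotherapy planning solves one constrained optimization problem repeatedly, with different penalty weights, and sparsifies its $m\times n$ dose influence matrix to make this affordable. We determine how far the matrix can be compressed in a normalized model. The matrix is nonnegative with row sums at most one, intensities and weights lie in $[0,1]$, and there are constantly many quadratic penalties. A fixed number $q\ge2$ of the weights are chosen after compression. The goal is a plan with additive optimality and feasibility gaps at most $\delta$, together with a dose estimate of mean-square error at most $\delta$.

For small $\delta$ and sufficiently large dimensions, the worst-case size is, up to a logarithmic factor,

$$m/\delta+n\,\delta^{-2q/(q+2)}\ \text{ without maximum-dose constraints},\qquad m/\delta+n\,\delta^{-q/2}\ \text{ with them}.$$

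The lower bounds hold for every data structure. The first size is attained by a new sparsifier that uses pilot solutions. The second is attained by a table of precomputed plans together with a sampled matrix. We also give a counterexample to the feasibility guarantee that Adeli et al. state for their sparsifier. With five free weights, no sparsifier can achieve their feasibility and optimality rates together with dimension-free constants.

## 1 Introduction

A radiotherapy plan trades tumor coverage against harm to healthy organs. The planner controls this trade-off through a few penalty weights, which are adjusted for each patient by solving the planning problem several times. Adeli et al. [1] accelerate these solves by replacing the dose influence matrix $A$ with one sparse matrix $S$. Their algorithm, RMR, keeps the entries above a threshold $\epsilon$. In row $i$, it replaces the other entries, of total $\Sigma_i$, by $\lceil\Sigma_i/\epsilon\rceil$ equally weighted samples drawn in proportion to size.

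RMR uses at most $m+\|A\|_1/\epsilon$ nonzeros. Theorems 3.6 and 3.9 of [1] state that the resulting plan has feasibility and optimality gaps of order $\epsilon\|x\|_2\log m$. We ask what the best possible trade-off between size and plan quality is.

We work with a normalized version of Problem 2 of [1]. The matrix $A\in\mathbb R^{m\times n}$ is nonnegative and has row sums at most one. A *plan* is a vector $x\in[0,1]^n$ of beamlet intensities, and $Ax$ is the dose it delivers to the voxels. A *penalty* is a function

$$\psi(z)=\frac1{|I|}\sum_{i\in I}(z_i-d)_+^2\qquad\text{or}\qquad\psi(z)=\frac1{|I|}\sum_{i\in I}(d-z_i)_+^2,$$

where $I$ is a set of voxels (a *structure*) and $d\in[0,1]$. The planning problem is

$$
\begin{aligned}
\text{minimize}\quad&F_w(x)=\Psi_w(Ax)+f_1(x),\qquad \Psi_w=\textstyle\sum_s w_s\psi_s,\\
\text{subject to}\quad&x\in[0,1]^n,\ \text{mean-dose constraints, maximum-dose constraints.}
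\end{aligned}\tag{1}
$$

Each constraint bounds the mean or the maximum of $Ax$ over a structure by a nonnegative limit. The term $f_1$ is continuous and convex, for example a smoothness penalty. There are at most $r$ penalties and at most $r$ mean-dose constraints, and all weights lie in $[0,1]$. The first $q$ weights are *free* and the others are fixed. Throughout, $q\ge2$ and $r\ge2q+2$ are constants.

A *scheme* sees everything except the free weights and, with unlimited computation, produces a sketch of $A$. A decoder receives the sketch, the scheme's random coins, the weights, and all data other than $A$. It returns a plan $\hat x$ and a dose estimate $\hat z$.

- The plan is *$\delta$-good* if $F_w(\hat x)$ exceeds the optimum by at most $\delta$ and no constraint is violated by more than $\delta$.
- The dose estimate is *$\delta$-good* if $\frac1m\|\hat z-A\hat x\|_2^2\le\delta$.

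These are additive versions of the optimality gap, feasibility gap and dose discrepancy measured in [1]. A *sparsifier* is a scheme whose sketch is a real matrix $S$. Its decoder solves the *surrogate problem*, which is (1) with $S$ in place of $A$, and returns the optimum $x_S$ of least norm together with $Sx_S$.

We find the worst-case sketch size up to a logarithmic factor. Without maximum-dose constraints, a sparsifier is optimal, and its exponent $2q/(q+2)$ is below the Monte Carlo exponent $2$ for every $q$ (Theorem 3.3). With such constraints, the exponent becomes $q/2$, so it grows without bound. No sketch then produces good plans in substantially less space than a table of solved instances (Theorems 3.4 and 3.5).

## 2 Related Work

Earlier work falls into two groups. The first approximates the matrix itself. Achlioptas and McSherry [2] introduced entrywise sampling, Arora et al. [3] retained large entries and sampled the rest, and Braverman et al. [4] gave nearly matching bounds for numerically sparse matrices. Their lower bound concerns the spectral norm, so it does not constrain a surrogate that only needs the right minimizers. Adeli et al. [1] brought these methods to constrained planning. That an optimizer can adapt to noise in a dose calculation was observed by Jeraj and Keall [5].

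The second group exploits a small number of parameters. Tables of Pareto-optimal plans are standard in radiotherapy [6], and the table size $\delta^{-q/2}$ is Dudley's bound for approximating convex bodies [7]. Pan et al. [8] study the trade-off between memory and online computation in parametric optimization. The closest sketching result is due to Li, Lin and Woodruff [9]. They give nearly tight bounds, with exponents below $2$, for estimating $\|Ax\|_p^p$ when $x$ has constant dimension and $p$ is an odd integer. In our problem $x$ has high dimension, the query is a weight vector, and the answer is a minimizer.

Our upper bound combines a net with sampling of the residual, as in control variates and in the work of Makovoz [10]. The rounding step is Rothvoss's Gaussian projection [11], and iterating partial colorings to sparsify follows Reis and Rothvoss [12]. We analyze the step with the divergence formula for projections used by Meyer and Woodroofe [13]. To handle real entries in the lower bound, we count sign patterns as in Alon, Frankl and Rödl [14].

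**Notations.** Positive constants $c,C$ and those hidden in asymptotic notation depend only on $q$ and $r$. We write $\|A\|_1$ for the entrywise $\ell_1$ norm, $\|A\|_2$ for the spectral norm, and $\bar u$ for the mean of the coordinates of $u$. With $I_s$ the structure of $\psi_s$, put

$$\mu_i=\frac1m+\sum_{s:\,i\in I_s}\frac1{|I_s|},\qquad \|z\|_\mu^2=\sum_i\mu_iz_i^2,\qquad\|y\|_*^2=\sum_i\frac{y_i^2}{\mu_i}.$$

Thus $\sum_i\mu_i\le r+1$. For a union $\mathcal V$ of subspaces of $\mathbb R^m$, let

$$\|D\|_{\mathcal V}=\max\{|\langle y,Dx\rangle|:\ y\in\mathcal V,\ \|y\|_*\le1,\ x\in[0,1]^n\}.$$

## 3 Algorithm Description

To first order, an error $D=S-A$ affects the optimum through $D^\top y$, where $y$ is the gradient of the penalties at the optimal dose. We therefore solve a few *pilot* problems and sparsify so that $D^\top y=0$ at their gradients. Only the distance from $y$ to a pilot gradient then contributes to this term. The pilots come from the following form of Dudley's bound. All proofs are in Appendix A.

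**Lemma 3.1** (Plan table). *For every instance of (1) and every integer $k\ge1$, there is a set of at most $k^q$ feasible plans that contains, for every $w$, a plan with optimality gap at most $q/k^2$.*

---

**Algorithm 1** Pilot-Rectified Sparsification

**input** $A$, $\mu$, a finite set $Y\subset\mathbb R^m$, a budget $N\ge20(m+n|Y|)$

**output** the sparsified matrix $S$

Set $S=A$. While $M=\mathrm{nnz}(S)$ exceeds $N$, do the following.

1. Let $J$ be the $\lceil M/2\rceil$ nonzero positions with the smallest values of $\mu_is_{ij}$. For $\chi\in\mathbb R^J$, let $\Delta(\chi)$ have entries $\chi_{ij}s_{ij}$ on $J$ and zero elsewhere.
2. Let $\mathcal H=\{\chi:\ \Delta(\chi)\mathbf 1=0,\ \Delta(\chi)^\top y=0\text{ for all }y\in Y\}$.
3. Draw a standard Gaussian $\zeta\in\mathbb R^J$, and let $\chi$ be the nearest point of $\mathcal H\cap[-1,1]^J$. Redraw until at least $|J|/40$ coordinates of $\chi$ equal $-1$.
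4. Update $S\leftarrow S+\Delta(\chi)$.

---

**Lemma 3.2** (Rectification). *Algorithm 1 terminates almost surely. Its output has at most $N$ nonzeros, is nonnegative, and is supported on the nonzeros of $A$. It has the row sums of $A$ and satisfies $S^\top y=A^\top y$ for $y\in Y$. If $d\ge n$ and $\mathcal V$ is a fixed union of at most $e^d$ subspaces of dimension at most $d$, then*

$$\mathbb E\|S-A\|_{\mathcal V}\le C\sqrt{d/N}.$$

**Theorem 3.3** (Without maximum-dose constraints). *Let $0<\delta<1$, and suppose (1) has no maximum-dose constraints. With $Y$ built from $O(\delta^{-2q/(q+2)})$ pilot plans, Algorithm 1 returns $S$ with*

$$\mathrm{nnz}(S)=O\big(m/\delta+n\,\delta^{-2q/(q+2)}\big).$$

*With probability at least $0.95$, simultaneously for all $w$, every optimum $x_S$ of the surrogate problem is feasible and $\delta$-good, and $Sx_S$ is a $\delta$-good dose estimate.*

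**Theorem 3.4** (With maximum-dose constraints). *Let $0<\delta<1$. A table of plans together with one RMR matrix stores $O(m/\delta+n\,\delta^{-q/2})$ numbers. For each fixed $w$, it returns a $\delta$-good plan and, with probability at least $0.95$, a $\delta$-good dose estimate.*

Our main result is that neither exponent can be improved.

**Theorem 3.5** (Lower bounds). *Let $\kappa=\delta^{-2q/(q+2)}$ for the class of instances without maximum-dose constraints, and $\kappa=\delta^{-q/2}$ for the class that allows them. Suppose $\delta\le c$ and $\min(m,n)\ge C\kappa$. Consider schemes that succeed with probability at least $0.9$ on each $m\times n$ instance of the class and each fixed $w$. In the worst case:*

*(a) A scheme that returns $\delta$-good plans needs $\Omega(n\kappa)$ bits.*

*(b) A sparsifier that returns $\delta$-good plans needs $\Omega(n\kappa)$ nonzeros, even if its entries are arbitrary real numbers in arbitrary positions.*

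*(c) A scheme that returns $\delta$-good plans and dose estimates needs $\Omega(m/\delta+n\kappa)$ bits.*

*These bounds hold already with $f_1=0$ and no mean-dose constraints.*

**Corollary 3.6** (Five free weights). *Let $q\ge5$, allow maximum-dose constraints, and take $m=n$ large and $\epsilon=C/n$. For every sparsifier with at most $m+\|A\|_1/\epsilon$ nonzeros, there are an instance and weights for which the optimality or feasibility gap is $\Omega(n^{-2/q})$ with probability more than $0.1$.*

In this setting the rate stated in [1] is $\epsilon\|x\|_2\log m=O(n^{-1/2}\log n)$, which is $o(n^{-2/q})$. A different sampling rule therefore cannot deliver that rate with dimension-free constants.

*Remark 3.7.* The sketches of Theorems 3.3 and 3.4 can be adapted to use $O(\log(mn/\delta))$ bits per stored number, at the cost of constraint violations of at most $\delta$. They then match Theorem 3.5(c) up to this factor. When $m=O(n)$, Theorem 3.3 matches Theorem 3.5(b) up to a constant.

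Table 1: Worst-case sizes for $\delta$-good plans and dose estimates, under the hypotheses of Theorem 3.5.

| Method | Without maximum-dose constraints | With maximum-dose constraints |
|---|---|---|
| Table and RMR (numbers) | $O(m/\delta+n\delta^{-q/2})$ | $O(m/\delta+n\delta^{-q/2})$ |
| Algorithm 1 (nonzeros) | $O(m/\delta+n\delta^{-2q/(q+2)})$ | no guarantee |
| Every scheme (bits) | $\Omega(m/\delta+n\delta^{-2q/(q+2)})$ | $\Omega(m/\delta+n\delta^{-q/2})$ |

## 4 Hard Instances

### 4.1 A Counterexample for RMR

The row-wise bound of [1, Lemma 3.4] holds for a fixed vector. Theorem 3.6 of [1] applies it to $x_S$, which depends on the samples. The conclusion does not survive this dependence.

**Proposition 4.1.** *For every large $n$ divisible by $4$, there is an instance of Problem 2 of [1], with $m=n+1$, on which RMR with $\epsilon=4/n$ behaves as follows. With probability one, $x_S$ violates a maximum-dose constraint by at least $0.175$, while the stated bound $(19+5\log m)\epsilon\|x_S\|_2$ tends to zero.*

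### 4.2 Instances for the Lower Bounds

Let $L$ be a power of two, $K=L^q$, and $p\ge K$. We hide a uniformly random matrix $R\in\{\pm1\}^{K\times p}$, with rows $R_\alpha$ indexed by $\alpha\in[L]^q$. The free weights select one of $K$ addresses, and a good plan must reveal order $p$ bits at that address. Fix an absolute constant $C_0\ge1$ such that $\|R\|_2\le C_0\sqrt p$ with probability at least $0.99$ [15, Theorem 4.4.5].

**Beamlets.** There are address beamlets $u_{sl}$ for $s\in[q]$ and $l\in[4L]$, data beamlets $\xi\in[0,1]^p$, and one further beamlet $v$. Put

$$\beta=v/2+\bar u/8+\bar\xi/8.$$

Whatever $u$ and $\xi$ are, a choice of $v$ gives $\beta$ any value in $[1/4,1/2]$.

**Address voxels.** For each $s$ there are two single-voxel structures, with doses

$$\pi_s=\frac1{4L}\sum_lu_{sl},\qquad\rho_s=\frac1{16L^2}\sum_ll\,u_{sl}.$$

They contribute $U_w(u)=\sum_s\big(w_s(1-\pi_s)^2+\rho_s^2\big)$ to the objective. These are the only free weights. For $t\in[L]^q$, define $u^t_{sl}=\mathbf 1[l\le L+t_s]$ and

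$$w^t_s=\frac{\rho_s(u^t)\,(L+t_s+\frac12)}{4L\,(1-\pi_s(u^t))}.$$

Since $\pi_s(u^t)\le1/2$ and $1/32\le\rho_s(u^t)\le3/16$, we have $w^t\in[0,1]^q$.

**Readout voxels.** A readout voxel $i$ is specified by sets $B_1,\dots,B_q\subseteq[L]$ and a sign vector $r_i\in\{\pm1\}^p$. Its dose is

$$z_i=\beta+a\,\ell_i(u)-\frac bp\langle r_i,\xi\rangle,\qquad\ell_i(u)=\sum_s\sum_{\tau\in B_s}(u_{s,L+\tau}-u_{s,L+\tau+1}).$$

The form $\ell_i$ has coefficients in $\{-1,0,1\}$, and $\ell_i(u^t)=\#\{s:t_s\in B_s\}$. If $a\le1/(32qL)$ and $b\le1/8$, this row of $A$ is nonnegative and has sum at most one. One more voxel has dose $\beta$ and penalty $(d_0-\beta)_+^2$.

**Family I: penalties only.** Take

$$a=\frac1{32qL},\qquad b=\frac{2^{-q}}{320qC_0^2},\qquad d_0=\frac13+2^{-q}a.$$

Let $H$ be an $L\times L$ Hadamard matrix and $W=H^{\otimes q}$. For each $(\alpha,\varepsilon)\in[L]^q\times\{\pm1\}^q$, create a readout voxel with $B_s=\{\tau:H_{\alpha_s\tau}=\varepsilon_s\}$ and sign vector $\varepsilon_1\cdots\varepsilon_qR_\alpha$. These voxels form one structure, with an overdose penalty of weight one at level $\frac13+(q-1)a$. Set

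$$g=K^{-1/2}W^\top R,\qquad\theta=2^{1-q}ab/\sqrt K=\Theta(K^{-1/2-1/q}).$$

**Family II: a maximum-dose constraint.** Take

$$a=\frac1{512qL^2},\qquad b=\frac a2,\qquad d_0=\frac56.$$

For each $\alpha\in[L]^q$, create a readout voxel with $B_s=\{\alpha_s\}$ and sign vector $R_\alpha$. These voxels carry no penalty, and their maximum dose is limited to $\frac13+qa$. Set

$$g=R,\qquad\theta=b=\Theta(K^{-2/q}).$$

Both families have at most $2q+2$ penalties and $m_0\le2^{q+1}K$ voxels. In both, $g=QR$ for a fixed orthogonal matrix $Q$, and only $A$ depends on $R$. Write $g_t$ for row $t$ of $g$.

**Lemma 4.2** (Readout). *In either family, suppose that $\delta\le\theta/40$, $\|R\|_2\le C_0\sqrt p$, and $\sum_j(g_{tj})_+\ge p/4$. Then every $\delta$-good plan for the weights $w^t$ satisfies $\langle g_t,\xi\rangle\ge p/10$.*

### 4.3 Limitations and Broader Impacts

The results are worst-case statements about a normalized model with additive error, and the constants deteriorate quickly with $q$. The hard instances are synthetic and have no smoothness term, so patient data may compress better. We report no experiments.

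We bound size and not running time. In particular, Algorithm 1 needs pilot solves of the original problem. The sketch in Theorem 3.4 is not a surrogate matrix, and we do not know whether a sparsifier attains its size. The lower bound $m/\delta$ is proved in bits, and only when a dose estimate is required.

The practical message is that a plan computed from a sparse surrogate should have its maximum doses checked against the full matrix. Our results do not contradict the empirical findings of [1].

## 5 Conclusion

In the model studied here, the attainable compression is governed by the number of free weights and by the type of constraint. With penalties and mean-dose constraints, rectifying against pilot gradients is optimal up to a logarithmic factor. Once maximum-dose constraints are allowed, a table of plans is worst-case optimal to the same precision.

## A Proofs

### A.1 Proof of Lemma 3.1

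We use Minty's change of variables. For each vector $w\in[0,1]^q$ of free weights, fix an optimum $x_w$ and put $\phi_w=(\psi_s(Ax_w))_{s\le q}\in[0,1]^q$. Since $x_{w'}$ is optimal for $w'$,

$$F_w(x_{w'})-F_w(x_w)\le\langle w-w',\phi_{w'}-\phi_w\rangle\le\tfrac14\|(w-\phi_w)-(w'-\phi_{w'})\|_2^2.$$

Partition $[-1,1]^q$ into $k^q$ cubes of squared diameter $4q/k^2$. For each cube that contains some point $w'-\phi_{w'}$, store one corresponding plan $x_{w'}$. ∎

### A.2 Proof of Lemma 3.2

Each update multiplies entries by numbers in $[0,2]$ and lies in $\mathcal H$. This gives all the invariants. Now fix one round, and let $\chi(\zeta)$ be the projection in step 3 before any redrawing.

*Progress.* The codimension of $\mathcal H$ is at most $N/20\le|J|/10$. Projection onto a polytope is Lipschitz and piecewise affine. Almost everywhere, its divergence is the dimension of the smallest face containing the image. That dimension is at least $0.9|J|-Z$, where $Z$ counts the coordinates of $\chi$ equal to $\pm1$. Gaussian integration by parts gives

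$$0.9|J|-\mathbb EZ\le\mathbb E\operatorname{div}\chi=\mathbb E\langle\zeta,\chi\rangle\le\mathbb E\|\zeta\|_1\le0.8|J|.$$

The map $\chi$ is odd, so the expected fraction of coordinates equal to $-1$ is at least $1/20$. Hence a draw is accepted with probability at least $1/40$. An accepted draw removes at least $M/80$ nonzeros.

*Error.* Since $\sum_{ij}\mu_is_{ij}\le r+1$, every position in $J$ has $\mu_is_{ij}\le2(r+1)/M$. For $\|y\|_*\le1$ and $x\in[0,1]^n$, the quantity $\langle y,\Delta(\chi)x\rangle$ is linear in $\chi$. Its coefficient vector has squared norm at most

$$\sum_i\frac{y_i^2}{\mu_i}\sum_{j:\,(i,j)\in J}(\mu_is_{ij})\,s_{ij}\le\frac{2(r+1)}M.$$

The map $\chi$ is odd and 1-Lipschitz. By Gaussian concentration, this quantity is centered and subgaussian with variance proxy $2(r+1)/M$.

At the cost of a factor $2$, we may restrict $x$ to the $2^n$ vertices of the cube and $y$ to a $\frac12$-net of at most $5^d$ points in each subspace. The subgaussian maximal inequality gives $\mathbb E\|\Delta(\chi)\|_{\mathcal V}\le C\sqrt{d/M}$. Conditioning on acceptance multiplies this bound by at most $40$.

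The successive values of $M$ exceed $N$ and shrink by a factor of at most $79/80$ in each round. Summing the conditional bounds over the rounds gives $C\sqrt{d/N}$. ∎

### A.3 Proof of Theorem 3.3

We first bound the effect of a perturbation on the optimum.

**Lemma A.1.** *Let $x^*$ minimize $F_w$ over a compact convex set $X\subseteq[0,1]^n$. Put $y=\nabla\Psi_w(Ax^*)$ and $D=S-A$, and let*

$$\sigma=\max_{x\in[0,1]^n}\|Dx\|_\mu,\qquad\tau=\max_{x\in[0,1]^n}|\langle y,Dx\rangle|.$$

*(i) Every $x\in X$ satisfies $\|\nabla\Psi_w(Ax)-y\|_*^2\le4\,(F_w(x)-F_w(x^*))$.*

*(ii) If $\hat x\in X$ minimizes $\Psi_w(Sx)+f_1(x)$ over $X$ to within $\eta$, then $F_w(\hat x)-F_w(x^*)\le4\sigma^2+4\tau+2\eta$.*

*Proof.* Let $\mathcal B(z',z)=\Psi_w(z')-\Psi_w(z)-\langle\nabla\Psi_w(z),z'-z\rangle$. The function $\Psi_w$ is separable and convex, and its $i$-th partial derivative is $2\mu_i$-Lipschitz. Therefore

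$$\tfrac14\|\nabla\Psi_w(z')-\nabla\Psi_w(z)\|_*^2\le\mathcal B(z',z)\le\|z'-z\|_\mu^2.\tag{2}$$

Put $z^*=Ax^*$ and $\Gamma(x)=\langle y,Ax-z^*\rangle+f_1(x)-f_1(x^*)$. Optimality of $x^*$ gives $\Gamma\ge0$ on $X$. Also

$$F_w(x)-F_w(x^*)=\Gamma(x)+\mathcal B(Ax,z^*),$$

which with (2) proves (i).

The surrogate objective minus $F_w(x^*)$ equals $\Gamma(x)+\mathcal B(Sx,z^*)+\langle y,Dx\rangle$. At $x^*$ this is at most $\sigma^2+\tau$. Hence

$$\Gamma(\hat x)+\mathcal B(S\hat x,z^*)\le\sigma^2+2\tau+\eta.$$

Finally, by (2),

$$\mathcal B(A\hat x,z^*)=\mathcal B(S\hat x,z^*)-\langle\nabla\Psi_w(S\hat x)-y,D\hat x\rangle+\mathcal B(A\hat x,S\hat x)\le2\mathcal B(S\hat x,z^*)+2\sigma^2.$$

The last three displays give (ii). ∎

We now prove the theorem with errors $O(\delta)$, which suffices after rescaling $\delta$. If $\delta\le1/n$, the budget allows $S=A$, so assume $\delta>1/n$.

Apply Lemma 3.1 with $k=\lceil\delta^{-2/(q+2)}\rceil$. This gives $O(\delta^{-2q/(q+2)})$ pilots with gap at most $\gamma=q\delta^{4/(q+2)}$. Let $Y$ consist of $\nabla\psi_s(Ax')$ for all penalties $s$ and pilots $x'$, together with the indicator vectors of the structures that have mean-dose constraints. Run Algorithm 1 with

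$$N=C\big(m/\delta+n\delta^{-2q/(q+2)}\big).$$

Mean doses are preserved exactly, so the two problems have the same feasible set.

For the analysis only, take a second table with $k=\lceil\delta^{-1/2}\rceil$. Its gap is at most $q\delta\le\gamma$. For each pilot $x'$ and each plan $x''$ of the second table, form the span of the vectors $\nabla\psi_s(Ax'')-\nabla\psi_s(Ax')$ over all $s$. Let $\mathcal V$ be the union of these spans. There are at most $Cn^C$ of them, each of dimension at most $r$.

Apply Lemma 3.2 to $\mathbb R^m$ with $d=m+n$, and to $\mathcal V$ with $d=O(n)$. Since $2q/(q+2)\ge1$, Markov's inequality shows that, with probability at least $0.95$,

$$\sigma=\|D\|_{\mathbb R^m}=O(\sqrt\delta),\qquad\|D\|_{\mathcal V}=O(\delta^{q/(q+2)}).$$

Assume this event and fix any $w$. Choose the best plans $x'$ and $x''$ in the two tables, and let $y'$ and $y''$ be the gradients of $\Psi_w$ at their doses. Lemma A.1(i) gives $\|y-y''\|_*\le2\sqrt{q\delta}$ and $\|y''-y'\|_*\le4\sqrt\gamma$. Moreover, $D^\top y'=0$ and $y''-y'\in\mathcal V$. Thus

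$$\tau\le2\sqrt{q\delta}\,\sigma+4\sqrt\gamma\,\|D\|_{\mathcal V}=O(\delta).$$

Lemma A.1(ii) bounds the optimality gap by $O(\delta)$. Since $\mu_i\ge1/m$, the mean-square dose error is at most $\sigma^2=O(\delta)$. ∎

### A.4 Proof of Theorem 3.4

Store the table of Lemma 3.1 with $k=\lceil\sqrt{q/\delta}\rceil$, along with the penalty values of its plans. The decoder returns the best stored plan $x$, which is $\delta$-good.

Also store an RMR matrix $S$ with $\epsilon=\delta/20$, which has $O(m/\delta)$ nonzeros. The plan $x$ does not depend on $S$. Each $(Sx)_i$ is unbiased, with variance at most $\epsilon\Sigma_i\le\epsilon$. Markov's inequality shows that $Sx$ is $\delta$-good with probability at least $0.95$. ∎

### A.5 Proof of Proposition 4.1

Let $A$ be the identity matrix with the row $(1/n,\dots,1/n)$ appended. The first $n$ voxels form a tumor with prescription $1$ and with overdose and underdose weights $36$ per voxel. The last voxel has weight zero and maximum dose $1/2$. All other limits equal $1$. The smoothness term is $\sum_{j\sim j'}(x_j-x_{j'})^2$ over any grid of degree at most $4$.

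RMR keeps the identity block and draws $n/4$ samples from the last row. The tumor's limit gives $x_S\le\mathbf 1$, so $\|x_S\|_2\le\sqrt n$ and the stated bound is $O(n^{-1/2}\log n)$.

Consider an unsampled beamlet $j$. If $x_j<0.9$, the partial derivative of the objective in $x_j$ is at most $72(x_j-1)+8x_j<0$. Increasing $x_j$ slightly keeps the surrogate constraints satisfied, so this cannot occur at $x_S$. At least $3n/4$ beamlets are unsampled. The true dose of the last voxel is therefore at least $0.675$. ∎

### A.6 Proof of Lemma 4.2

Fix $t$ and write $U=U_{w^t}$. By the choice of $w^t$,

$$\frac{\partial U}{\partial u_{sl}}(u^t)=\frac{\rho_s(u^t)}{8L^2}\Big(l-L-t_s-\frac12\Big).\tag{3}$$

This is negative where $u^t_{sl}=1$ and positive where $u^t_{sl}=0$. Its magnitude is at least $1/(512L^2)$.

Call a readout voxel *active* if $\ell_i(u^t)=q$. All other readout voxels have $\ell_i(u^t)\le q-1$. Define multipliers $y_i$, equal to zero on inactive voxels, as follows.

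- In Family I, each $\alpha$ has exactly one active voxel. It has $\varepsilon_s=H_{\alpha_st_s}$ and sign vector $W_{\alpha t}R_\alpha$. Give it $y_i=2^{1-q}a/K$.
- In Family II, only the voxel $\alpha=t$ is active. Give it $y_i=1$.

In both families,

$$\sum_iy_i=2\big(d_0-\tfrac13\big),\qquad a\sum_iy_i\le\frac1{512L^2},\qquad b\sum_iy_ir_i=\theta g_t.$$

Consider the following convex function, for $u$ in the cube and $\beta\in\mathbb R$:

$$U(u)+(d_0-\beta)_+^2+\sum_iy_i\big(\beta+a\ell_i(u)-\tfrac13-qa\big).$$

At $(u^t,\frac13)$, its derivative in $\beta$ vanishes. The last sum changes each derivative in (3) by at most $1/(512L^2)$, so it reverses no sign. Hence $(u^t,\frac13)$ is a minimizer, with value $V=U(u^t)+(d_0-\frac13)^2$. It follows that every plan satisfies

$$U(u)+(d_0-\beta)_+^2+\sum_iy_i\big(z_i-\tfrac13-qa\big)\ge V-\theta\langle g_t,\xi\rangle/p.\tag{4}$$

Let $\xi^t_j=\mathbf 1[g_{tj}>0]$, so that $\langle g_t,\xi^t\rangle\ge p/4$.

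*Family I.* Consider the doses $\frac13+a\ell_i(u^t)$. There the readout penalty has value $2^{-q}a^2$ and gradient $y$. Put $V'=V+2^{-q}a^2$. The tangent inequality and (4) show that every plan has

$$F_{w^t}\ge V'-\theta\langle g_t,\xi\rangle/p.$$

Now take the plan with $u=u^t$, $\xi=\xi^t$ and $\beta=\frac13$. Using $(z+h)_+^2\le z_+^2+2z_+h+h^2$, its objective is at most

$$V'-\frac\theta4+\frac{b^2\|R\xi^t\|_2^2}{Kp^2}\le V'-\frac\theta4+\frac{C_0^2b^2}K\le V'-\frac\theta5.$$

The last step uses the choice of $b$ and $a\sqrt K\ge1/(32q)$, which holds because $q\ge2$. A $\delta$-good plan therefore has $\langle g_t,\xi\rangle/p\ge\frac15-\frac1{40}$.

*Family II.* For a $\delta$-good plan, the sum in (4) is at most $\delta$. Hence

$$F_{w^t}\ge V-\delta-\theta\langle g_t,\xi\rangle/p.$$

Put $h=\theta\langle g_t,\xi^t\rangle/p\in[\theta/4,\theta]$, and take the plan with $u=u^t$, $\xi=\xi^t$ and $\beta=\frac13+h$. The active voxel has dose exactly $\frac13+qa$. Every other readout voxel has dose at most $\frac13+(q-1)a+2b=\frac13+qa$. This plan is feasible, and its objective is $V-h+h^2\le V-\theta/5$. A $\delta$-good plan therefore has $\langle g_t,\xi\rangle/p\ge\frac15-\frac2{40}$. ∎

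### A.7 Proof of Theorem 3.5

We use two published estimates.

**Theorem A.2** (Warren's bound, in the form of [16]). *If $k\ge\nu$, then $k$ real polynomials of degree at most two in $\nu$ variables take at most $(16ek/\nu)^\nu$ sign patterns in $\{-,0,+\}^k$.*

**Theorem A.3** (Small-ball bound [17]). *Let $o$ be a uniform sign vector, $T$ a fixed matrix and $z$ a fixed vector. For an absolute constant $c>0$,*

$$\mathbb P\{\|To-z\|_2<\|T\|_F/2\}\le2\exp(-c\|T\|_F^2/\|T\|_2^2).$$

**Setup.** Use Family I or II according to the class. Let $L$ be the largest power of two with $\theta\ge40\delta$, so that $K=\Theta(\kappa)$. Take $p=n-4qL-1$, and add zero rows that belong to no structure until there are $m$ rows. The hypotheses give $p\ge\max(K,n/2)$, and they let us assume that $p$ exceeds any fixed constant.

For fixed $t$, the variables $g_{tj}$ are independent and symmetric, with second moment $1$ and fourth moment at most $3$. By Hölder's inequality, $\mathbb E(g_{tj})_+\ge1/(2\sqrt3)>0.28$. Chebyshev's inequality then gives $\sum_j(g_{tj})_+\ge p/4$ with probability at least $0.99$.

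Let $G$ be the set of addresses $t$ for which the hypotheses of Lemma 4.2 hold and the scheme succeeds at $w^t$. Then $\mathbb E|G|\ge0.88K$. Fix the scheme's coins so that this still holds over the choice of the instance. With probability at least $1/2$,

$$|G|\ge K/2\quad\text{and}\quad\langle g_t,X_t\rangle\ge p/10\ \text{ for all }t\in G,\tag{5}$$

where row $t$ of $X\in[0,1]^{K\times p}$ is the data part of the plan returned for $w^t$.

For a fixed $X$ and a fixed $G$, let $X_G$ be $X$ with the rows outside $G$ set to zero. Then

$$\sum_{t\in G}\langle g_t,X_t\rangle=\langle R,Q^\top X_G\rangle,\qquad\|Q^\top X_G\|_F^2\le|G|p.$$

By Hoeffding's inequality, (5) has probability at most $e^{-Kp/400}$ for this pair. Suppose now that, with probability at least $1/2$, (5) holds for some $G$ and some member of a fixed family $\mathcal X$. A union bound gives $\frac12\le|\mathcal X|\,2^Ke^{-Kp/400}$, and so

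$$\ln|\mathcal X|\ge Kp/500.\tag{6}$$

**Part (a).** A sketch of $B$ bits produces at most $2^B$ matrices $X$. Thus (6) gives $B=\Omega(Kp)=\Omega(n\kappa)$.

**Part (b).** Only $m_0$ rows of $S$ enter the surrogate problem, so discard the others. The surrogate depends on $x$ only through $Sx$. Hence $x_S$ is the point of least norm in $\{x\in[0,1]^n:Sx=Sx_S\}$. By the KKT conditions, $x_S$ is obtained by clipping $S^\top y$ to $[0,1]^n$, for some $y\in\mathbb R^{m_0}$.

Since $\xi=\int_0^1\mathbf 1[\xi>\lambda]\,d\lambda$, each $t\in G$ has a threshold $\lambda\in(0,1)$ at which the rounded vector still has inner product at least $p/10$ with $g_t$. Divide the corresponding $y$ by $\lambda$. Then (5) holds for a matrix of the form

$$X_{tj}=\mathbf 1[\langle y_t,S^j\rangle>1],$$

where $S^j$ is the column of data beamlet $j$.

Suppose that $S$ always has at most $\eta Kp$ nonzeros, for a small constant $\eta$. Taking $C$ large ensures $m_0\le\eta p$. There are at most $(2^{q+1}e/\eta)^{\eta Kp}$ possible supports in the data columns. For each support, $X$ is determined by the signs of $Kp$ quadratic polynomials in at most $\eta Kp+Km_0\le2\eta Kp$ variables. Theorem A.2 bounds the number of these matrices by $(8e/\eta)^{2\eta Kp}$.

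Thus $\ln|\mathcal X|=O(\eta\log(1/\eta))\,Kp$. For small enough $\eta$, this contradicts (6).

**Part (c).** By part (a), it remains to prove the bound $\Omega(m/\delta)$. We use Family I, which belongs to both classes. This time let $L$ be the largest power of two with $K\le c_1/\delta$, where $c_1$ is a small constant, and take $p=K$. Since $q\ge2$, we have $\theta=\Omega(1/K)$, so $\theta\ge40\delta$ for small $c_1$. Pad with zero columns.

Fill the remaining $m_1\ge m/2$ rows with voxels that belong to no structure. Their doses are

$$\bar\xi/2+\langle O_i,\xi\rangle/(2K),$$

where $O\in\{\pm1\}^{m_1\times K}$ is uniform and independent of $R$. These rows are nonnegative and have sums at most one. The argument for (5) applies, with success now including a good dose estimate.

Fix a sketch and a set $G$ for which this event can occur, and put $c_2=1/(40C_0)$. Since $\|g\|_2\le C_0\sqrt K$, (5) shows that the singular values of $X_G$ sum to at least $2c_2K^{3/2}$. Those below $c_2\sqrt K$ contribute at most $c_2K^{3/2}$. Since $\|X_G\|_F\le K$, Cauchy–Schwarz shows that the number $k$ of remaining singular values is at least $c_2^2K$. Let the columns of $V_k$ be the corresponding right singular vectors.

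Good dose estimates on $G$ imply

$$\|OX_G^\top-Z\|_F^2\le4\delta mK^3,$$

for a matrix $Z$ determined by the sketch and $G$. Multiply on the right by the corresponding left singular vectors and divide by the singular values. For another such matrix $Z'$, this gives

$$\|OV_k-Z'\|_F^2\le4c_1mK/c_2^2<m_1k/4,$$

provided that $c_1<c_2^4/32$.

The linear map $O\mapsto OV_k$ has spectral norm $1$ and squared Frobenius norm $m_1k$. By Theorem A.3, the last inequality has probability at most $2e^{-cmK}$. A union bound over sketches and sets $G$ gives $\frac12\le2^{B+K+1}e^{-cmK}$. Hence $B=\Omega(mK)=\Omega(m/\delta)$. ∎

### A.8 Proofs of Corollary 3.6 and Remark 3.7

For the corollary, choose $\delta=\Theta(n^{-2/q})$ so that the dimension hypothesis of Theorem 3.5 holds with equality. Part (b) then requires $\Omega(n^2)$ nonzeros. The budget is at most $n+n/\epsilon$, which is smaller when $\epsilon n$ is a large enough constant. ∎

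For the remark, first consider Theorem 3.3. Each mean-dose constraint is one linear inequality. Round its coefficients down to multiples of $\delta/n$ and store it separately. This enlarges the feasible set and permits violations of at most $\delta$. The proofs in A.1 and A.3 apply to the enlarged set. Next, round the entries of $S$ down to multiples of $\delta/n$. This changes each dose by at most $\delta$ and the objective by $O(\delta)$, which Lemma A.1(ii) allows.

For Theorem 3.4, store only a grid cell of side $\delta$ containing each plan, and let the decoder use a minimizer of $f_1$ over that cell. Doses change by at most $\delta$, and $f_1$ does not increase. Round the stored penalty values to multiples of $\delta$ and the RMR entries to multiples of $\delta/n$. In both cases, rescaling $\delta$ by a constant completes the proof. ∎
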